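# On exact relaxation and on–off controllability of the Schrödinger equation on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Dirichlet Schrödinger equation on an interval, with a potential that is switched between two given $C^4$ functions. The state space is a Sobolev space of order $s\in(3,7/2)$. We prove a nonlocal Lyusternik estimate for the endpoint mapping in a norm weak enough to allow chattering. Under a regularity condition, it implies that the final state of a sliding mode is attained exactly, in the same time, by an on–off control. We then find a necessary and sufficient condition on the two potentials for global exact controllability in free time. Under this condition, one on–off control with countably many switchings steers any finite orthonormal family of states exactly to any other family of the same size.

**Keywords:** nonlocal metric regularity, sliding modes, terminal equality constraints, bilinear Schrödinger equation, bang-bang controls, exact controllability.

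## 1. Introduction

Let $V_0,V_1\in C^4[0,\pi]$ be real potentials, put $\mu=V_1-V_0$, and consider the system

$$i\psi_t=-\psi_{xx}+V_0(x)\psi+u(t)\mu(x)\psi,\qquad \psi(t,0)=\psi(t,\pi)=0. \tag{1}$$

The values $u=0$ and $u=1$ select the two potentials, and intermediate values describe sliding modes. We call $u:[0,T]\to\{0,1\}$ an *on–off control* if it is locally constant outside a closed countable set. Which states can such controls reach exactly?

For ordinary differential equations, Dmitruk (2005, Theorem 6.1) proved that a sliding mode with interior weights and surjective linearization is a limit of ordinary trajectories satisfying the same terminal equalities. His proof rests on a distance estimate that is uniform over a weak neighborhood, and it uses the finite dimension of the constraints. He asked whether such estimates are available for PDE operators.

In (1), a single scalar input has to meet infinitely many constraints. Exact controllability is impossible in a state space on which the drift generates a semigroup and multiplication by $\mu$ is bounded (Ball, Marsden and Slemrod, 1982). We must therefore work in a space where the switched term is unbounded.

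Let $A=-\partial_x^2$ with Dirichlet conditions, and let $e_k=\sqrt{2/\pi}\sin kx$. Denote by $\mathcal H^s$ the space of $\psi=\sum\psi_ke_k$ with $\|\psi\|_s^2=\sum k^{2s}|\psi_k|^2<\infty$. Throughout the paper,

$$0<\sigma<1/4,\qquad s=3+2\sigma .$$

Then $\mathcal H^s$ consists of the functions in $H^s(0,\pi)$ with $\psi=\psi''=0$ at both ends.

Let $S_m$ be the set of $L^2$-orthonormal *frames* $\Psi=(\psi^1,\dots,\psi^m)\in(\mathcal H^s)^m$. We regard a frame as an operator $\mathbb C^m\to L^2$, so the tangent space is

$$\mathcal T_\Psi=\{Y\in(\mathcal H^s)^m:\ \Psi^*Y+Y^*\Psi=0\}.$$

All members of a frame evolve under the same control. Given $\Psi_0\in S_m$, denote the trajectory by $\Psi_u$ and put $F(u)=\Psi_u(T)$.

Let $\mathcal U$ be the real Banach space $L^\infty\cap H^\sigma(0,T)$. It contains all functions of bounded variation. The letter $O$ always denotes a finite union of open subintervals of $(0,T)$, and $\mathcal U(O)$ consists of the elements of $\mathcal U$ vanishing outside $O$. We shall see that $F:\mathcal U\to(\mathcal H^s)^m$ is continuously differentiable. Define the boundary functionals

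$$g_\pm(\psi)=\sqrt{8/\pi}\,\bigl(\pm\mu'(\pi)\psi'(\pi)-\mu'(0)\psi'(0)\bigr).$$

DEFINITION 1.1 *A control $u\in\mathcal U$ is* interior on $O$ *if $\varepsilon\le u\le1-\varepsilon$ a.e. on $O$ for some $\varepsilon>0$. It is* regular on $O$ *if*

*a) for each sign, the $m$ functions $t\mapsto g_\pm(\psi_u^l(t))$ are linearly independent over $\mathbb C$ on $O$;*

*b) the range $R(u,O)=F'(u)\,\mathcal U(O)$ is dense in $\mathcal T_{F(u)}$.*

THEOREM 1.1 (on exact relaxation) *Let $\Psi_0\in S_m$, and let $\hat u\in\mathcal U$, $0\le\hat u\le1$, be interior and regular on some $O$. Then for every $\eta>0$ there is an on–off control $u$ such that*

$$\Psi_u(T)=\Psi_{\hat u}(T),\qquad \sup_{t\le T}\Bigl(\|\Psi_u(t)-\Psi_{\hat u}(t)\|_s+\Bigl|\int_0^t(u-\hat u)\Bigr|\Bigr)<\eta .$$

When the time is free, the answer can be read off the potentials.

THEOREM 1.2 (on global controllability) *The following assertions are equivalent.*

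*i) Any element of $S_1$ can be steered exactly to any other, in some finite time, by a real $L^2$ control.*

*ii) For every $m$, any frame in $S_m$ can be steered exactly to any other, in some finite time, by an on–off control.*

*iii) At least one of $\mu'(0),\mu'(\pi)$ is nonzero, and at least one of $V_0,V_1$ is not symmetric about $\pi/2$.*

For example, iii) holds for $V_0=0$ and $V_1=Ex$ with $E\ne0$. Thus, switching an arbitrarily weak uniform field on and off performs any unitary transformation of the first $m$ levels of a particle in a box. At the final time there is no error and no leakage to higher levels.

Local exact controllability for equations of type (1) was discovered by Beauchard (2005). Beauchard and Laurent (2010) proved it in $\mathcal H^3$ with $L^2$ controls, for $V_0=0$ and $|\langle\mu e_1,e_k\rangle|\ge ck^{-3}$. Their boundary smoothing effect underlies our Lemma 2.1. Nersesyan (2010) obtained global results under generic assumptions. The closest result to Theorem 1.2 is that of Morancey and Nersesyan (2015), who control frames in $\mathcal H^4$ for any $V_0$ and a residual set of $\mu$. For nonlinear equations on the circle with several inputs, see Nersesyan (2026).

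The controls in all these works take a continuum of values. Results with finitely many values concern approximate reachability; see Boussaïd, Caponigro and Chambrion (2023) for quantum systems and Hante and Sager (2013) for semilinear equations. To our knowledge, even the equivalence of i) and iii) is new.

Sections 2 and 3 construct a norm in which $F'$ is Lipschitz and two-valued controls are dense among those with values in $[0,1]$. Section 4 solves the linearized problem by *bounded* corrections, as the constraint $0\le u\le1$ requires. The distance estimate and the two theorems follow in Sections 5–7.

## 2. A weak norm on the controls

Unless stated otherwise, operator norms refer to $\mathcal H^s$. Constants may depend on $T$, $\sigma$ and the potentials. Since $\sigma<1/2$, extension by zero from an interval is bounded in $H^\sigma$. In particular, controls in $\mathcal U$ may be cut and concatenated.

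Fix $p$ with $1/2<1/p<3/4-\sigma$. Write $\widehat f(\tau)=\int f(t)e^{i\tau t}dt$, and let $u_J=u\mathbf 1_J$ for an interval $J\subset[0,T]$. Define

$$n_J(u)=\sup_\tau|\widehat{u_J}(\tau)|+\sup_{j\ge1}\Bigl(\sum_{k\ge2j}k^{4\sigma}|\widehat{u_J}(k^2-j^2)|^2\Bigr)^{1/2},$$

$$|u|_J=\sup\Bigl(\sum_i n_{J_i}(u)^p\Bigr)^{1/p},\qquad |u|_*=|u|_{[0,T]},$$

where the last supremum is over finite partitions of $J$ into intervals. We also use the superadditive function of intervals

$$\omega_J(u)=\int_J|u|^2+\iint_{J\times J}\frac{|u(t)-u(r)|^2}{|t-r|^{1+2\sigma}}\,dt\,dr .$$

For $W\in C^4[0,\pi]$, put

$$X_J^W[u]=-i\int_Ju(t)\,e^{itA}We^{-itA}\,dt .$$

This is initially an operator on $L^2$. Its matrix is $-iW_{kj}\widehat{u_J}(k^2-j^2)$, where $W_{kj}=\langle We_j,e_k\rangle$.

LEMMA 2.1 *For complex $u\in H^\sigma$ and an interval $J$ of length $\ell$,*

$$\|X_J^W[u]\|\le C\,n_J(u),\qquad |u|_J\le C\ell^{1/4-\sigma}\omega_J(u)^{1/2}. \tag{2}$$

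*Proof.* We have $W_{kj}=c(k-j)-c(k+j)$, where integration by parts gives

$$c(n)=\frac1\pi\int_0^\pi W\cos nx\,dx=\frac{(-1)^nW'(\pi)-W'(0)}{\pi n^2}+O(n^{-4}). \tag{3}$$

Hence $|W_{kj}|\le C(1+|k-j|)^{-2}$ always, and $|W_{kj}|\le Cjk^{-3}$ for $k\ge2j$. Multiply the matrix of $X_J^W[u]$ by the weights $(k/j)^s$. The part $k<2j$ has norm at most $C\sup|\widehat{u_J}|$ by Schur's test. The part $k\ge2j$ has Hilbert–Schmidt norm at most $C(\sum j^{2-2s})^{1/2}n_J(u)$. This proves the first bound.

Multiplication by a smooth cutoff of width comparable to $\ell$, equal to 1 on $J$, does not change $u_J$. By the convolution formula and the Cauchy–Schwarz inequality,

$$|\widehat{u_J}(\lambda)|^2\le C\int|\widehat{u_J}(\tau)|^2\,\frac{\ell\,d\tau}{(1+\ell|\lambda-\tau|)^3}.$$

For $\lambda=k^2-j^2$ with $k\ge2j$ we have $k^2\le\frac43(\ell^{-1}+|\tau|)(1+\ell|\lambda-\tau|)$. An interval of length $1/\ell$ contains at most $1+\ell^{-1/2}$ squares. Therefore

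$$\sum_{k\ge2j}k^{4\sigma}|\widehat{u_J}(k^2-j^2)|^2\le C\ell^{1/2}\int(\ell^{-1}+|\tau|)^{2\sigma}|\widehat{u_J}(\tau)|^2d\tau\le C\ell^{1/2-2\sigma}\omega_J(u).$$

The last step is the bound for extension by zero, rescaled to $J$. Also $|\widehat{u_J}|^2\le\ell\,\omega_J(u)$. Thus the second bound in (2) holds for $n_J(u)$. It passes to $|u|_J$ by Hölder's inequality and superadditivity, because $(3/4-\sigma)p\ge1$. ■

Write $g_k=g_+$ for even $k$ and $g_k=g_-$ for odd $k$. For fixed $j$, formula (3) also gives

$$\langle\mu e_j,e_k\rangle=k^{-3}g_k(e_j)+O(k^{-4}). \tag{4}$$

Let $U_J(u)$ be the propagator across $J$ for the variable $\xi(t)=e^{itA}\psi(t)$. Put

$$X_J(u)=X_J^{V_0}[1]+X_J^\mu[u],\qquad \rho_J(u)=|1|_J+|u|_J,$$

and denote by $[W]$ the mean of $W$ on $(0,\pi)$. The next proof uses the point-removal argument of Young (1936). Young integration in the variable $\xi$ was applied to other dispersive problems by Chouk and Gubinelli (2015).

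LEMMA 2.2 *The following hold for complex controls in $L^\infty\cap H^\sigma$.*

*a) There is $\rho_0>0$ such that, whenever $\rho_J(u)\le\rho_0$,*

$$\|U_J(u)-I-X_J(u)\|\le C\rho_J(u)^2,\qquad \|U_J'(u)v-X_J^\mu[v]\|\le C\rho_J(u)\,|v|_J. \tag{5}$$

*b) On every set bounded in $|\cdot|_*$, the operators $U_J(u)^{\pm1}$ are uniformly bounded, and*

$$\|U_J'(u)v\|\le C|v|_*,\qquad \|(U_J'(u_1)-U_J'(u_2))v\|\le C|u_1-u_2|_*\,|v|_* .$$

*c) The operator $U_J(u)-\exp\bigl(-i\int_J([V_0]+u[\mu])\bigr)I$ is compact on $\mathcal H^s$.*

*Proof.* a) Let $\kappa_J=\sup(\sum\|X_{J_i}(u)\|^p)^{1/p}$, with the supremum over partitions. Then $\kappa_J\le C\rho_J(u)$, and $\kappa_J^p$ is superadditive. For a partition of $J$ into $n$ intervals put $\Pi=(I+X_{J_n})\cdots(I+X_{J_1})$. We claim that, if $\kappa_J$ is small enough,

$$\|\Pi-I-X_J\|\le4\kappa_J^2\sum_{r<n}(2/r)^{2/p},\qquad \|\Pi\|\le2 .$$

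The second inequality follows from the first, since $p<2$. We prove the first by induction on $n$, for all subintervals at once. Some two adjacent intervals satisfy $\kappa^p_{J_i\cup J_{i+1}}\le2\kappa_J^p/(n-1)$. Merging them changes $\Pi$ by $\Pi'X_{J_{i+1}}X_{J_i}\Pi''$, where $\Pi'$ and $\Pi''$ are shorter products. This change has norm at most $4\kappa_J^2(2/(n-1))^{2/p}$, as required.

As the mesh tends to zero, $\Pi\to U_J(u)$ in the operator norm of $L^2$. Norm bounds on $\mathcal H^s$ survive entrywise limits, so the first inequality in (5) follows.

The function $z\mapsto U_J(u+zv)-I-X_J(u+zv)$ has entire matrix entries. After halving $\rho_0$, its norm is at most $C\rho_J(u)^2$ for $|z|\le\rho_J(u)/|v|_J$. Cauchy's estimate gives the second inequality.

b) The function $\kappa_J$ is subadditive and, by (2), tends to zero with the length of $J$. Hence it is continuous in the endpoints. By superadditivity of $\kappa_J^p$, any $J$ splits into at most $C(1+|u|_*^p)$ intervals on which the preceding argument gives $\|U-I\|\le1/2$. This bounds $U_J(u)^{\pm1}$. Cauchy's estimates for $U_J(u+z_1v_1+z_2v_2)$ on $|z_i|\le1/|v_i|_*$ bound the first and second derivatives.

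c) Consider again the weighted matrix of $X_J^W[u]$. Its part $k\ge2j$ is compact. In the other part, the norms of the diagonals are summable. The entries tend to $-i[W]\int_Ju$ along the main diagonal, and to zero along every other diagonal by the Riemann–Lebesgue lemma. Thus $X_J^W[u]+i[W]\int_Ju$ is compact.

For short $J$, the products $\Pi$ converge to $U_J(u)$ in the operator norm of $\mathcal H^s$. Indeed, by (5) and telescoping, the error is at most $C\sum\rho_{J_i}(u)^2$, which tends to zero since $p<2$. Passing to the limit modulo compact operators proves c) for short intervals. Composition proves it in general. ■

In particular, trajectories are continuous in $\mathcal H^s$, and $F$ is of class $C^1$ on $\mathcal U$. On sets bounded in $|\cdot|_*$,

$$\sup_t\|\Psi_{u_1}(t)-\Psi_{u_2}(t)\|_s\le C|u_1-u_2|_* . \tag{6}$$

## 3. Density of two-valued controls

Step functions are understood to have finitely many jumps. The next lemma uses random switching and the method of Salem and Zygmund (1954).

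LEMMA 3.1 *Let $u\in\mathcal U$, $0\le u\le1$, and let $E$ be a finite union of intervals. For every $\eta>0$ there is $\tilde u$ with $|\tilde u-u|_*<\eta$ which equals $u$ outside $E$ and is a $\{0,1\}$-valued step function on $E$.*

*Proof.* Mollify $u$, and then approximate the result on $E$ by step functions, uniformly and with bounded variation. Both operations preserve the range $[0,1]$ and converge in $H^\sigma$. By (2), it is therefore enough to treat a constant $u=\theta$ on one interval $E$.

Divide $E$ into $N$ cells of length $h$. On the cells take independent values $b_n\in\{0,1\}$ with mean $\theta$. With positive probability,

$$\sup_{y\in\mathbb R}\Bigl|\sum_{n_0<n\le n_0+r}(b_n-\theta)e^{iny}\Bigr|\le C\sqrt{r\log N}\qquad\text{for all }n_0,\ r .$$

This follows from Hoeffding's inequality and a union bound over $n_0$, $r$ and $N^3$ equally spaced points $y\in[0,2\pi]$, since the sums are $N^2$-Lipschitz in $y$. Fix such values and put $w=\tilde u-u$.

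Let $J$ have length $\ell$. Then $J\cap E$ consists of a run of $r\le\ell/h$ whole cells and at most two pieces of cells. By (2), each piece contributes at most $C\min(\ell,h)^{3/4-\sigma}$ to $n_J(w)$. The Fourier transform over the run is the transform of one cell multiplied by a sum as above. So the run contributes at most $Ch^{3/4-\sigma}\sqrt{r\log N}$. Since $\sqrt r\le r^{1/p}$,

$$n_J(w)\le C\ell^{1/p}\,h^{3/4-\sigma-1/p}\sqrt{\log N}.$$

By the choice of $p$, we get $|w|_*\to0$ as $N\to\infty$. ■

## 4. The derivative at high frequencies

Fix a complex $\chi\in C_c^\infty(0,T)$. For a finitely supported sequence $a=(a_k)$ vanishing for $k<K$, put

$$w(t)=2\operatorname{Re}\Bigl(\chi(t)\sum_ka_ke^{-ik^2t}\Bigr),\qquad \|a\|^2=\sum_kk^{4\sigma}|a_k|^2. \tag{7}$$

In this section $o(1)$ refers to $K\to\infty$ and is uniform in $a$.

LEMMA 4.1 *Let $u\in\mathcal U$, let $\psi$ be a solution of (1) in $\mathcal H^s$, and put $\beta(t)=\int_t^T([V_0]+u[\mu])$. Then, in $\mathcal H^s$,*

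$$\bigl(U'_{[0,T]}(u)w\bigr)\psi(0)=-i\sum_k\frac{a_k}{k^3}\Bigl(\int\chi(t)e^{-i\beta(t)}g_k(\psi(t))\,dt\Bigr)e_k+o(1)\|a\|. \tag{8}$$

*Proof.* We first estimate $w$. Let $f=\chi\sum a_ke^{-ik^2t}$. Then

$$|\widehat f(\tau)|^2\le\Bigl(\sum_{k\ge K}|\widehat\chi(\tau-k^2)|\Bigr)\sum_k|a_k|^2|\widehat\chi(\tau-k^2)| .$$

The first factor is at most $\|\widehat\chi\|_\infty+o(1)$, because the squares involved are $K$-separated. Integrating against $(1+|\tau|)^{2\sigma}$, and also taking the supremum, we obtain

$$\|w\|_{H^\sigma}^2\le\bigl(C\|\widehat\chi\|_\infty\|\widehat\chi\|_{L^1}+o(1)\bigr)\|a\|^2,\qquad \|\widehat w\|_\infty=o(1)\|a\|. \tag{9}$$

Next we show that, for fixed $\xi\in\mathcal H^s$ and $J\supset\operatorname{supp}\chi$,

$$X_J^\mu[w]\xi=-i\sum_k\frac{a_k}{k^3}\Bigl(\int\chi(t)g_k(e^{-itA}\xi)\,dt\Bigr)e_k+o(1)\|a\|. \tag{10}$$

By (2) and (9), the left side and the main term are bounded by $C_\chi\|a\|\,\|\xi\|_s$. So it suffices to take $\xi=e_j$. The remainder in (4) contributes $o(1)\|a\|$, by (9) and $s<7/2$. Since $|k^2\pm n^2|\ge k+n$ unless this number is zero, the rapid decay of $\widehat\chi$ gives

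$$|\widehat w(k^2-j^2)-a_k\widehat\chi(-j^2)|\le C_{\chi,j}\sum_{n\ge K}|a_n|(k+n)^{-3}.$$

The right side is $o(1)\|a\|$ in the sequence norm of (7). This proves (10).

Now use a smooth partition of unity of scale $\delta$ to write $\chi=\sum\chi_n$ and $w=\sum w_n$. There are $O(1/\delta)$ terms, supported in intervals $J_n=[t_n,t_n+2\delta]\subset(0,T)$ with bounded overlap. They satisfy $\|\widehat\chi_n\|_\infty\le C\delta$ and $\|\widehat\chi_n\|_{L^1}\le C$. The left side of (8) equals

$$\sum_nU_{[t_n+2\delta,T]}(u)\,\bigl(U'_{J_n}(u)w_n\bigr)\,\xi(t_n),\qquad \xi(t)=e^{itA}\psi(t).$$

Replace $U'_{J_n}(u)w_n$ by $X^\mu_{J_n}[w_n]$. For small fixed $\delta$, by (2), (5) and (9), the total error is at most

$$C\sum_n\delta^{1/2-2\sigma}\bigl(\delta+\omega_{J_n}(u)\bigr)^{1/2}\bigl(\delta^{1/2}+o(1)\bigr)\|a\|\le\bigl(C\delta^{1/2-2\sigma}+o(1)\bigr)\|a\| .$$

Apply (10) to each term. Its main part contains only modes $k\ge K$. By Lemma 2.2 c), the propagator acts on it as multiplication by $e^{-i\beta(t_n+2\delta)}$, up to $o(1)\|a\|$. Finally, for both signs,

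$$\sum_ne^{-i\beta(t_n+2\delta)}\int\chi_n\,g_\pm(e^{-itA}\xi(t_n))\,dt\ \longrightarrow\ \int\chi e^{-i\beta}g_\pm(\psi)\,dt\qquad(\delta\to0).$$

Letting first $K\to\infty$ and then $\delta\to0$ proves (8). ■

The norm $\|a\|$ does not control $\|w\|_\infty$. The arithmetic of the squares lets us remove the peaks of $w$ at a negligible cost. The link between $L^4$ bounds and bounded interpolation goes back to Rudin (1960).

LEMMA 4.2 *For $w$ as in (7) there is $v\in\mathcal U$, vanishing wherever $\chi$ does, such that*

$$\|v\|_\infty+\|v-w\|_{H^\sigma}=o(1)\|a\| .$$

*Proof.* For $M=K,2K,4K,\dots$ let $w_M$ be the part of $w$ with $M\le k<2M$. Let $\alpha_M\le M^{-2\sigma}\|a\|$ be the unweighted $\ell^2$ norm of its coefficients.

An integer $n$ has $O(n^{\sigma/2})$ representations as a sum of two squares, by the divisor bound. Apply Parseval's identity to the square of the trigonometric sum in $w_M$, and then the Cauchy–Schwarz inequality. This gives the first of the estimates

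$$\|w_M\|_{L^4}^4\le C_\chi M^\sigma\alpha_M^4,\qquad \|w_M\|_{H^1}\le C_\chi M^2\alpha_M,$$

and the second is immediate.

Let $v_M$ be $w_M$ truncated at the levels $\pm M^\sigma\alpha_M$. Then

$$\|w_M-v_M\|_{L^2}^2\le\frac{\|w_M\|_{L^4}^4}{M^{2\sigma}\alpha_M^2}\le C_\chi M^{-\sigma}\alpha_M^2,\qquad \|w_M-v_M\|_{H^1}\le\|w_M\|_{H^1}.$$

Interpolation gives $\|w_M-v_M\|_{H^\sigma}\le C_\chi M^{-\sigma(1-\sigma)/2}\|a\|$. Also $\|v_M\|_\infty\le M^{-\sigma}\|a\|$. It remains to put $v=\sum v_M$. ■

THEOREM 4.1 *If $u\in\mathcal U$ satisfies condition a) of Definition 1.1 on $O$, then $R(u,O)$ is closed and has finite codimension. Hence $R(u,O)=\mathcal T_{F(u)}$ whenever $u$ is regular on $O$.*

*Proof.* By linear independence, there are $\chi^l_\pm\in C_c^\infty(O)$ with

$$\int\chi_\pm^l\,e^{-i\beta}g_\pm(\psi_u^{l'})\,dt=\delta_{ll'} .$$

Put $D=e^{iTA}F'(u)$. Let $Z=(z^1,\dots,z^m)$ contain finitely many modes, all with $k\ge K$. For each $l$ and each sign, form the function (7) with $\chi=\chi^l_\pm$. Take $a_k=ik^3z_k^l$ for $k$ of the corresponding parity, and $a_k=0$ otherwise.

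Apply Lemmas 4.1 and 4.2 to these $2m$ functions and add the results. For a fixed large $K$ we obtain $v\in\mathcal U(O)$ with

$$\|v\|_{\mathcal U}\le C\|Z\|_s,\qquad \|Dv-Z\|_s\le\tfrac14\|Z\|_s .$$

Consider the operator $(v,Y)\mapsto Dv+Y$, where $Y$ contains only modes $k<K$. By density, it attains every $Z\in(\mathcal H^s)^m$ up to an error $\frac12\|Z\|_s$, at an argument of norm at most $C\|Z\|_s$. Iteration shows that it is onto. Thus $D$ has range of finite codimension, and such a range of a bounded operator between Banach spaces is closed. ■

## 5. A nonlocal distance estimate

A mapping *covers* on a set with rate $a$ if the image of each closed ball of radius $r$ in that set contains the ball of radius $ar$ about the image of the center. We use Milyutin's theorem (Dmitruk, 2005, Theorem 2.2): for mappings between Banach spaces, a continuous mapping covering with rate $a$, plus a $b$-Lipschitz mapping with $b<a$, covers on the same set with rate $a-b$.

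THEOREM 5.1 (on the nonlocal Lyusternik estimate) *Let $\hat u\in\mathcal U$ be regular on $O$. There are $\eta,L>0$ with the following property. If $u\in\mathcal U$ and $Z\in S_m$ satisfy*

$$|u-\hat u|_*<\eta,\qquad \|Z-F(\hat u)\|_s<\eta,$$

*then $u$ is regular on $O$, and there is $v\in\mathcal U(O)$ with*

$$F(u+v)=Z,\qquad \|v\|_\infty+\|v\|_{H^\sigma}\le L\,\|F(u)-Z\|_s .$$

The neighborhood here is measured in the weak norm, while the correction is small in the strong norm.

*Proof.* For Hermitian $m\times m$ matrices $\Theta$ and $v\in\mathcal U(O)$ put

$$\Phi_u(\Theta,v)=F(u+v)(I+\Theta),\qquad \Lambda=\Phi'_{\hat u}(0,0).$$

For every frame $\Psi$, the elements $\Psi\Theta$ form a complement to $\mathcal T_\Psi$. So $\Lambda$ is onto by Theorem 4.1, and it covers with some rate $2a>0$.

By Lemma 2.2 b), there is $r\in(0,1)$ such that $\|\Phi_u'-\Lambda\|\le a$ on the ball of radius $r$ about zero whenever $|u-\hat u|_*<r$. Hence $\Phi_u$ covers on this ball with rate $a$. For small $\eta$, (6) gives $\|F(u)-Z\|_s\le ar$. The equation $\Phi_u(\Theta,v)=Z$ therefore has a solution of norm at most $\|F(u)-Z\|_s/a$. Comparing Gram matrices gives $(I+\Theta)^2=I$, and so $\Theta=0$.

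The operator $\Phi_u'(0,0)$ is also onto, which gives condition b) for $u$. Condition a) persists by (6). ■

## 6. Exact relaxation

We make the control two-valued on larger and larger sets. At each stage we keep a small set of times on which the remaining error can be corrected.

*Proof of Theorem 1.1.* Choose a finite set $\Sigma\subset O$ on which both families in condition a) are already linearly independent. By (6), this remains true whenever $|u-\hat u|_*\le\varepsilon$, if $\varepsilon$ is small. Put $N_0=O$, and let $N_1\supset N_2\supset\cdots$ be neighborhoods of $\Sigma$ in $O$ whose radii tend to zero. Codimensions below are taken in $\mathcal T=\mathcal T_{F(\hat u)}$.

Start with $u_0=\hat u$, $O_0=O$ and $d_0=0$. We construct $u_n\in\mathcal U$, sets $N_n\subset O_n\subset O_{n-1}$ and integers $d_n$ such that, for $n\ge1$:

1. $0\le u_n\le1$, $F(u_n)=F(\hat u)$ and $|u_n-u_{n-1}|_*\le2^{-n}\varepsilon$;
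2. $u_n$ is interior on $O_n$ and is a $\{0,1\}$-valued step function outside $O_n$;
3. $\operatorname{codim}R(u_n,O_n\cap N_i)\le d_i$ for $0\le i\le n$;
4. $O_n\setminus N_i$ is covered by $d_i$ intervals of length $2^{-n}$ for $0\le i\le n$.

Suppose that stage $n$ is complete. By Theorem 4.1, $d_{n+1}=\operatorname{codim}R(u_n,N_{n+1})$ is finite. Consider the chain

$$R(u_n,N_{n+1})\subset R(u_n,O_n\cap N_n)\subset\dots\subset R(u_n,O_n\cap N_0)=\mathcal T .$$

Each $R(u_n,O_n\cap N_i)$ is spanned by images of controls supported in open subintervals of $O_n\cap N_i$ of length at most $2^{-n-1}$. Moving up the chain, select from these images a basis of $\mathcal T/R(u_n,N_{n+1})$ adapted to the chain. Let $O_{n+1}$ be the union of $N_{n+1}$ and the selected intervals.

At most $d_i$ of these intervals are not contained in $N_i$, which gives property 4. Moreover,

$$\operatorname{codim}R(u_n,O_{n+1}\cap N_i)\le d_i\qquad(0\le i\le n+1). \tag{11}$$

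In particular, $u_n$ is regular on $O_{n+1}$.

Apply Lemma 3.1 to $u_n$ on $O_n\setminus O_{n+1}$, or on $[0,T]\setminus O_1$ if $n=0$. Then restore the final frame by Theorem 5.1, with a correction supported in $O_{n+1}$. Call the result $u_{n+1}$.

The correction can be made arbitrarily small in $\mathcal U$, and $u_{n+1}-u_n$ arbitrarily small in $|\cdot|_*$. This gives properties 1 and 2. An upper bound on the codimension of a range persists under small perturbations of the operator. Hence (11) and Lemma 2.2 b) give property 3, and the construction continues.

The closed set $Z=\bigcap\overline{O_n}$ has at most $d_i$ points outside $\overline{N_i}$, by property 4. Since $\bigcap\overline{N_i}=\Sigma$, it is countable. For $n\ge1$, all later controls equal $u_n$ outside $O_n$. Thus $u_n$ converges a.e. to a $\{0,1\}$-valued control $u$ whose switchings can accumulate only in $Z$. This is an on–off control.

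Since $u_n\to u$ in $L^1$, the trajectories converge to $\Psi_u$ in $L^2$. By property 1 and (6), they converge uniformly in $\mathcal H^s$. Consequently $\Psi_u(T)=F(\hat u)$ and $\sup_t\|\Psi_u-\Psi_{\hat u}\|_s\le C\varepsilon$. Finally, $|\int_0^t(u_n-\hat u)|\le|u_n-\hat u|_*\le\varepsilon$. Taking $\varepsilon$ small proves the theorem. ■

## 7. Application to global controllability

Put $V_\theta=V_0+\theta\mu$ and $H_\theta=A+V_\theta$. Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $H_\theta$, and $\varphi_k$ its real normalized eigenfunctions with $\varphi_k'(0)>0$. We use the following classical facts (Pöschel and Trubowitz, 1987, Chapters 2 and 3):

- each $\lambda_k$ is real analytic in $\theta\in\mathbb R$, and $\lambda_k=k^2+[V_\theta]+o(1)$ as $k\to\infty$;
- both $\varphi_k'(0)$ and $(-1)^k\varphi_k'(\pi)$ are asymptotic to $\sqrt{2/\pi}\,k$;
- $V_\theta$ is symmetric about $\pi/2$ if and only if $|\varphi_k'(0)|=|\varphi_k'(\pi)|$ for all $k$.

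The domain of $H_\theta^2$ is $\mathcal H^4$. By interpolation, replacing $e_k$ by $\varphi_k$ in the definition of $\|\cdot\|_s$ gives an equivalent norm.

Put $b_{kj}=\langle\mu\varphi_j,\varphi_k\rangle$. Moving $H_\theta$ twice onto $\mu\varphi_j$ gives, for fixed $j$,

$$\lambda_k^2b_{kj}=2\mu'\varphi_j'\varphi_k'\Big|_0^\pi+O(1),\qquad\text{so}\qquad k^3b_{kj}=g_k(\varphi_j)+o(1). \tag{12}$$

Join $j\ne k$ by an *edge* if $b_{kj}\ne0$ and no other ordered pair of eigenvalues has the difference $\lambda_k-\lambda_j$. Such graphs were used for approximate controllability by Boscain, Caponigro, Chambrion and Sigalotti (2012). We show that iii) alone supplies a connected one.

LEMMA 7.1 *Under iii), there is $\theta\in(0,1)$ for which the graph on $\{1,\dots,M\}$ is connected for all large $M$.*

*Proof.* By the min–max principle, $\lambda_j/\theta\to\min\mu<[\mu]$ as $\theta\to+\infty$. So every $\lambda_j-[V_\theta]$ is a nonconstant analytic function of $\theta$. Also, $V_\theta$ is symmetric for at most one $\theta$. Choose $\theta\in(0,1)$ such that $V_\theta$ is not symmetric and no $\lambda_j-[V_\theta]$ is an integer.

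Fix $j$. Suppose that $\lambda_k-\lambda_j=\lambda_{k'}-\lambda_{j'}$ with $(k',j')\ne(k,j)$, along a sequence $k\to\infty$. Then $k'\ne k$, so $|\lambda_{k'}-\lambda_k|\to\infty$. This forces $j'\to\infty$ and $k'\to\infty$. But then

$$\lambda_j-[V_\theta]=k^2-k'^2+j'^2+o(1),$$

contrary to the choice of $\theta$.

The numbers $\varphi_j'(0)$ and $\varphi_j'(\pi)$ are nonzero, so at least one of $g_\pm(\varphi_j)$ is nonzero. By (12), each $j$ is joined to all large $k$ of at least one parity.

Moreover, some $j_0$ satisfies $|\mu'(0)\varphi_{j_0}'(0)|\ne|\mu'(\pi)\varphi_{j_0}'(\pi)|$. If $|\mu'(0)|\ne|\mu'(\pi)|$, any large index will do. Otherwise such an index exists because $V_\theta$ is not symmetric. Both numbers $g_\pm(\varphi_{j_0})$ are nonzero, so $j_0$ is joined to every $k$ beyond some $k_0$. Each of the finitely many remaining vertices has a neighbor beyond $k_0$. ■

Fix this $\theta$ and write $H=H_\theta$. Let $\Pi_M$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_M$. The group $SU(M)$ acts on this span and fixes its orthogonal complement. Below, "interior" and "regular" refer to the whole time interval unless a set is named.

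The next lemma combines resonant averaging (Chambrion, 2012) with a bounded-variation estimate (Boussaïd, Caponigro and Chambrion, 2020). We include the proof in the form needed here.

LEMMA 7.2 *Assume iii). For large $M$ and $Q\in SU(M)$, there are propagators $P_n$ of (1), given by interior controls, such that $P_n^{\pm1}\to Q^{\pm1}$ strongly on $\mathcal H^s$. Consequently, interior controls reach a dense subset of $S_m$ from every frame.*

*Proof.* For $a\in[0,1]$ and a fixed large $c$, the norm $\|(H_a+c)^2\psi\|_{L^2}$ on $\mathcal H^4$ is preserved by $e^{-itH_a}$. Passing from $a$ to $a'$ changes it by a factor at most $e^{C|a-a'|}$. Hence a control with values in $[0,1]$ has a propagator $P$ satisfying

$$\|P^{\pm1}\|_{\mathcal H^4\to\mathcal H^4}\le Ce^{C\operatorname{Var}u}. \tag{13}$$

This follows first for step controls, and then by approximation.

Choose $T_n\to\infty$ with $e^{-iT_nH}\to I$ strongly, using Dirichlet's approximation theorem. Take an edge $\{j,k\}$, a number $\zeta\in\mathbb C$, and a real $\chi\in C_c^\infty(0,1)$ with integral 1. On $[0,T_n]$ use the control $\theta+v_n$, where

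$$v_n(t)=\frac2{T_n}\,\chi(t/T_n)\operatorname{Re}\bigl(\zeta e^{-i(\lambda_k-\lambda_j)t}\bigr). \tag{14}$$

These controls are interior for large $n$, and their variations are bounded. Let $G$ be the operator whose only nonzero entries in the basis $(\varphi_k)$ are $G_{kj}=-i\zeta b_{kj}$ and $G_{jk}=-i\bar\zeta b_{kj}$.

The function $r\mapsto e^{irT_nH}\psi(rT_n)$, $0\le r\le1$, solves $y'=D_n(r)y$ with

$$D_n(r)=-iT_nv_n(rT_n)\,e^{irT_nH}\mu e^{-irT_nH}.$$

These operators are skew-Hermitian and uniformly bounded on $L^2$. By the definition of an edge and dominated convergence in each column, $C_n(r)=\int_0^r(D_n-\chi G)$ tends to zero strongly, uniformly in $r$. If $y'=\chi Gy$, then $(I+C_n)y$ solves the equation with generator $D_n$ up to the defect $\chi C_nGy-D_nC_ny$, which tends to zero uniformly.

The propagators therefore tend to $e^G$ strongly on $L^2$, and their inverses tend to $e^{-G}$. By (13) and interpolation, both limits hold strongly on $\mathcal H^s$.

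As $\zeta$ varies, the operators $e^G$ generate $SU(2)$ on the given edge. Along a connected graph these groups generate $SU(M)$, by successive elimination along a spanning tree. Concatenation proves the first assertion.

Given $\Psi_0,\Psi_1\in S_m$, let $\Gamma_i$ be the positive square root of the Gram matrix of $\Pi_M\Psi_i$. For large $M>m$, some $Q\in SU(M)$ maps the frame $\Pi_M\Psi_0\Gamma_0^{-1}$ to $\Pi_M\Psi_1\Gamma_1^{-1}$. Then

$$Q\Psi_0=\Pi_M\Psi_1\Gamma_1^{-1}\Gamma_0+(I-\Pi_M)\Psi_0\longrightarrow\Psi_1$$

in $(\mathcal H^s)^m$ as $M\to\infty$. ■

LEMMA 7.3 *Under iii), every $\Psi_0\in S_m$ admits an interior regular control on some time interval.*

*Proof.* The functionals $g_\pm$ are nonzero. For each sign and each $l$, choose a frame on which this functional vanishes at every member except the $l$-th. By Lemma 7.2, an interior control can pass successively close to these $2m$ frames. Such a control satisfies condition a).

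Among the interior controls satisfying a), choose one for which $R=R(u,(0,T))$ has the least codimension. Put $\Psi=F(u)$. By Theorem 4.1, this codimension is finite and $R$ is closed.

If $u$ is prolonged by an interior control with propagator $P$, the new range contains $PR$. By minimality it equals $PR$. Prolong once more by the constant $\theta$ for a time $T_n$, and vary this last part by (14). The same argument gives

$$P^{-1}B_nP\,\Psi\in R,\qquad B_n=-i\int v_n(t)\,e^{itH}\mu e^{-itH}dt .$$

The entries of $B_n$ are $-ib_{k'j'}\widehat v_n(\lambda_{k'}-\lambda_{j'})$, and they converge to those of $G$. The functions $\widehat v_n$ decay faster than any power, uniformly in $n$. Also $|\lambda_{k'}-\lambda_{j'}|\ge c(k'+j')$ off the diagonal, and $\widehat v_n(0)\to0$. Hence $B_n\to G$ in the operator norm of $\mathcal H^s$, and $P^{-1}GP\Psi\in R$.

By Lemma 7.2, $Q^{-1}GQ\Psi\in R$ for all $Q\in SU(M)$ and all large $M$. The conjugates of a nonzero element span the simple Lie algebra $\mathfrak{su}(M)$. Thus $\mathfrak{su}(M)\Psi\subset R$.

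For $Y\in\mathcal T_\Psi$, the finite-rank operator

$$B=Y\Psi^*-\Psi Y^*-\Psi(\Psi^*Y)\Psi^*$$

is skew-Hermitian and satisfies $B\Psi=Y$. The operators

$$\Pi_MB\Pi_M-M^{-1}\operatorname{tr}(\Pi_MB\Pi_M)\,\Pi_M$$

belong to $\mathfrak{su}(M)$, and their values at $\Psi$ tend to $Y$ in $(\mathcal H^s)^m$. Therefore $R=\mathcal T_\Psi$. ■

*Proof of Theorem 1.2.* Assume iii), and let $\Psi_0,\Psi_1\in S_m$. By Lemma 7.3 and Theorem 5.1, there is a nonempty open set $\Omega\subset S_m$ whose elements are reached from $\Psi_0$ by interior regular controls on some interval $(0,T_0)$.

By Lemma 7.2, an interior control steers the complex conjugate $\overline{\Psi_1}$ to $\overline Z$ for some $Z\in\Omega$. If $\psi(t)$ solves (1) with control $u(t)$, then $\overline{\psi(T-t)}$ solves it with control $u(T-t)$. So the reversed control steers $Z$ exactly to $\Psi_1$.

The concatenation of the two controls steers $\Psi_0$ to $\Psi_1$ and is interior. It is regular on $(0,T_0)$, because the later propagator is unitary on $L^2$ and an isomorphism of $\mathcal H^s$. Theorem 1.1 replaces it by an on–off control. This proves ii), and ii) clearly implies i).

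Suppose now that iii) fails. If both potentials are symmetric, then (1) preserves parity, and $e_1$ cannot be steered to $e_2$.

If $\mu'(0)=\mu'(\pi)=0$, then multiplication by $\mu$ is bounded on $\mathcal H^4$, and hence on $\mathcal H^s$. The group $e^{-itH_0}$ is strongly continuous on $\mathcal H^s$. In this situation, the states reachable from a given state by $L^2$ controls lie in a countable union of compact sets (Ball, Marsden and Slemrod, 1982, Theorem 3.6). By Baire's theorem they do not fill $S_1$. In both cases i) fails. ■

Theorem 1.2 gives no bound on the time. Near a ground state, however, Theorem 1.1 can be applied in any time.

EXAMPLE 7.1 Let $m=1$ and $T>0$, and take any $\theta\in(0,1)$ with $\inf_kk^3|b_{k1}|>0$. This is the hypothesis of Beauchard and Laurent (2010), written for $H_\theta$. Let $\psi_0=\varphi_1$ and $\hat u\equiv\theta$. Condition a) follows from (12). With $\tau_k=\lambda_k-\lambda_1$,

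$$F'(\hat u)v=-ie^{-iTH_\theta}\sum_kb_{k1}\widehat v(\tau_k)\varphi_k .$$

Let $\nu$ be the convolution of the uniform probability measures on $[-\pi/\tau_k,\pi/\tau_k]$, $k>n$. Its support is arbitrarily short for large $n$, and $\widehat\nu(\tau_k)=0$ exactly when $k>n$. Controls $v=\nu*v_0$, with real smooth $v_0$ supported in $(T/3,2T/3)$, therefore produce all tangent vectors with finitely many modes. So $\hat u$ is regular. By Theorems 5.1 and 1.1, on–off controls reach a whole neighborhood of $e^{-i\lambda_1T}\varphi_1$ in $S_1$ at time $T$.

We end with two remarks on the scope of the results. First, finitely many switchings would not suffice in Theorem 1.2, since the states reached in that way form a countable union of compact sets. Second, the case $s=3$ is not covered. There, already the solvability of $\widehat v(k^2)=a_k$ for every $a\in\ell^2$ by a bounded function on $(0,2\pi)$ is equivalent to the squares being a $\Lambda(2)$ set, a question going back to Rudin (1960).
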